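# Memory versus Resolution in a Bioreactor with Undated Quantized Measurements: A Jump at Maximal Productivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a controller with memory can run a bistable bioreactor with a coarser sensor than a static law needs. The model is the Haldane chemostat, the input is the dilution rate, and the biomass growth is measured through finitely many regions. The readings are undated: they may be repeated, reordered and delayed without bound, provided that old ones eventually disappear. We determine how many regions are needed to make a set-point globally attractive. If its dilution rate is below that of maximal productivity, every deterministic causal controller needs at least $\Lambda$ regions, and $\lfloor\Lambda\rfloor+1$ suffice without memory. The number $\Lambda$ is explicit and asymptotically linear in the feed concentration. At maximal productivity and beyond, three regions always suffice, for a controller with unbounded memory and an exact model. Three are also necessary when $\Lambda>2$.

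## I. Introduction

A controller can often make up for a poor sensor by remembering what it has seen. An automaton may stabilize a plant for which static output feedback fails [1]. For linear systems, an observer and an adjustable quantizer need only three regions per output dimension [2], and the trade-offs between memory, quantization and performance have been quantified [3]. In bioprocesses, however, the thresholds of a qualitative sensor are usually fixed, and the age of a reading may be poorly known.

Mairet and Gouzé [4] studied such a sensor for a reactor with substrate inhibition, such as an anaerobic digester monitored through its gas flow. Their law has no memory: it attaches one dilution rate to each measurement region. They gave sufficient conditions for global convergence with instantaneous readings, and showed that a fine enough sensor meets them. Delayed chemostat measurements were treated in [5], [6], with real-valued concentrations and a known bound on the delay. These works construct particular controllers. We know of no earlier bound on the resolution that every controller needs.

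Here we ask whether memory can replace resolution in the model of [4]. If the delays are bounded it can, since waiting long enough ensures that the readings are recent. Our main concern is the case where nothing is known about their age, except that old readings eventually disappear. This is the total asynchronism assumption of [7].

The answer then changes abruptly at the point of maximal productivity. For the smaller dilution rates recommended in [4], arbitrary memory saves no region, except possibly one when $\Lambda$ is an integer. At the optimum itself, three regions are enough. The optimum can therefore require far fewer regions than set-points arbitrarily close to it.

The lower bound adapts the locking sequences introduced by Blum and Blum in inductive inference [8], and combines them with a comparison identity and Baire's theorem. The analysis of the three-region controller uses a shooting argument of Ważewski type [9].

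Section II sets up the problem, and Section III collects open-loop properties. Section IV proves the lower bound. Section V gives the three-region controller and the main result, Proposition 3. Section VI contains an example and treats bounded delays. Auxiliary proofs are in the Appendix.

## II. Framework

### A. Model presentation

Once the yield coefficients are scaled to one, the substrate $s$ and the biomass $x$ of [4] satisfy

$$\dot s=u(S-s)-y,\qquad \dot x=y-ux,\qquad y=\mu(s)x.\tag{1}$$

Here $S$ is the feed concentration, and the dilution rate $u\ge0$ is measurable and locally bounded. The growth rate is the Haldane function

$$\mu(s)=\frac{\bar\mu k_I s}{p(s)},\qquad p(s)=s^2+k_Is+k_Sk_I,$$

with positive parameters and maximum at $\bar s=\sqrt{k_Sk_I}<S$.

Solutions $\xi=(s,x)$ start in the open positive quadrant and remain there. Put

$$e=S-s-x,\qquad E(t)=\exp\Big(-\int_0^tu\Big),\qquad \phi(s)=\mu(s)(S-s).$$

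Then $e(t)=e(0)E(t)$, so solutions are bounded and the segment $\mathcal L=\{e=0,\ 0<s<S\}$ is invariant. Moreover,

$$y=\phi(s)-\mu(s)e,\qquad \dot s=(u-\mu(s))(S-s)+\mu(s)e.\tag{2}$$

The function $\phi$ is the steady-state productivity. Its derivative is a positive multiple of $\bar s^2(S-2s)-(S+k_I)s^2$. Thus $\phi$ is unimodal on $[0,S]$, with a nondegenerate maximum at a point $s^\diamond<\bar s$.

For $0<D<\mu(\bar s)$, let $s_a(D)<\bar s<s_b(D)$ be the roots of $\mu(s)=D$. Write $y_a(D)>y_b(D)$ for the values of $\phi$ at these roots. The set-point is

$$\xi^*=(s^*,S-s^*),\qquad s^*=s_a(D^*),\qquad \mu(S)<D^*<\mu(\bar s),$$

and $y^*=\phi(s^*)$. This is the bistable range: under $u\equiv D^*$, washout is also attracting, and there is a saddle at $s=s_b(D^*)$.

### B. Undated quantized measurements

A *sensor* with $n$ regions is a family of closed intervals $I_i=[\underline y_i,\overline y_i]$ with

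$$0=\underline y_1<\dots<\underline y_n,\qquad \overline y_1<\dots<\overline y_n=\infty,\qquad \underline y_{i+1}\le\overline y_i.$$

This covers the perfect and the uncertain sensors of [4].

Taking the sampling period as time unit, the controller receives a symbol $r_k\in\{1,\dots,n\}$ at each time $k=0,1,\dots$. The readings are *admissible* for a solution if there are real times $\theta_k\le k$ such that

$$\theta_k\to\infty,\qquad y(\theta_k)\in I_{r_k}\ \text{ whenever }\theta_k\ge0.$$

Negative times stand for an arbitrary initial history. The controller does not know $\theta_k$. A reading with $\theta_k=k$ is *fresh*.

Call a symbol $r$ *recurrent* if $y(t)\in I_r$ for arbitrarily large $t$. Then **the readings are admissible if and only if every symbol received infinitely often is recurrent**. For the "if" part, take for $\theta_k$ the last time in $[0,k]$ at which $y\in I_{r_k}$, or $-1$ if there is none.

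By continuity, $r$ is recurrent as soon as each of the inequalities $y\ge\underline y_r$ and $y\le\overline y_r$ holds at arbitrarily large times.

### C. Control with memory

A *controller* is any map that assigns to each finite word $r_0\dots r_k$ a bounded measurable input $u\ge0$ on $[k,k+1)$. It may use a clock, the exact model and all past readings.

A *run* $(W,\xi)$ consists of an infinite word $W$ and a solution of (1) under the resulting input. It is admissible if $W$ is admissible for $\xi$. The controller is *stabilizing* if $\xi(t)\to\xi^*$ in every admissible run. The term therefore refers to global attractivity.

We denote by $N$ the least number of regions of a sensor that admits a stabilizing controller.

## III. Model analysis with a varying dilution

Two solutions $\xi,\tilde\xi$ of (1) with the same input satisfy

$$\frac{d}{dt}\log\frac{x}{\tilde x}=\mu(s)-\mu(\tilde s),\qquad \frac{d}{dt}\,\frac{s-\tilde s}{E}=\frac{\tilde y-y}{E}.\tag{3}$$

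The signs of the right-hand sides do not depend on $u$. This will let us treat all controllers at once.

**Lemma 1.** *Let $0<D^-\le D^+<\mu(\bar s)$. If $u\ge D^-$ for large $t$, then $\liminf s\ge s_a(D^-)$. If also $u\le D^+$ for large $t$, then $\limsup s\le s_a(D^+)$ under either of the following conditions:*

- *(i) $\limsup y>\max(0,y_b(D^+))$;*
- *(ii) $\liminf t^{-1}\int_0^tu<\mu(S)$.*

*Proof.* See Appendix. ∎

The obstacle to stabilization is a region that contains both positive equilibria of one dilution rate. We call $I_i$ *wide* if, for some $D\in(\mu(S),D^*)$,

$$\underline y_i<y_b(D),\qquad y_a(D)<\min(\overline y_i,y^*).\tag{4}$$

In that case $s_a(D)<s^\diamond$, because $s_a(D)<s^*$ and $y_a(D)<y^*$. Hence, on $[0,S]$,

$$\phi(s)>y_a(D)\Rightarrow\mu(s)>D,\qquad \mu(s)\ge D\Rightarrow\phi(s)\ge y_b(D).\tag{5}$$

The second implication holds for every $D\in(\mu(S),\mu(\bar s))$.

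To count regions, define

$$G(s)=\int_s^\infty\frac{dz}{p(z)},\qquad \Lambda=\frac{G(s_b(D^*))}{G(S)}>1.\tag{6}$$

**Lemma 2.**

- *(i) If $s^*\le s^\diamond$, every sensor with $n<\Lambda$ has a wide region.*
- *(ii) If $s^*\le s^\diamond$ and $n>\Lambda$, some sensor with $n$ regions admits a stabilizing static law $u=D_{r_k}$.*
- *(iii) For any set-point, $\Lambda>2$ implies $y_a(\mu(S))<y_b(D^*)$.*

*Proof.* See Appendix. ∎

## IV. Control below maximal productivity

In Lemmas 3–5 we assume that the controller is stabilizing and that $I_i$ is wide, with $D$ as in (4). For $s^*<s^\diamond$, we reach a contradiction in three steps:

- one reference solution is locked at a high output, for a whole family of words;
- each of these words drives a second solution that neither converges to $\xi^*$ nor washes out;
- one of the resulting runs is admissible.

### A. Locking a reference solution

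Fix an initial state with $\tilde e(0)>0$. For any word, $\tilde\xi$ denotes the solution from this state.

**Lemma 3.** *There are $m\in\{i,\dots,n\}$ and a finite word $w$, of length $k_0$, such that every continuation of $w$ by symbols in $\{i,\dots,m\}$ gives*

$$y_a(D)<\tilde y(t)\le\overline y_m\qquad\text{for all }t\ge k_0.\tag{7}$$

*Proof.* Suppose not. We build an infinite word in rounds.

A round starts with at least one fresh reading. Fresh readings are sent until $\tilde y>y_a(D)$ at a sampling time. This must happen, since sending them forever would give an admissible run, with $\tilde y\to y^*>y_a(D)$.

Next set $m=i$. By supposition, some finite continuation over $\{i,\dots,m\}$ makes $\tilde y$ take a value at most $y_a(D)$, or a value above $\overline y_m$. Append it. In the first case, end the round. In the second, increase $m$ by one and repeat. Since $\overline y_n=\infty$, the round ends.

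Let $m$ be the last index used. During the round, $\tilde y$ has taken a value at most $y_a(D)<\overline y_i$. It has also exceeded $\underline y_m$: use $y_a(D)>\underline y_i$ if $m=i$, and $\overline y_{m-1}\ge\underline y_m$ otherwise. It has therefore met each of $I_i,\dots,I_m$.

Thus every symbol sent in a round is true at some time in that round, and the run is admissible. But $\liminf\tilde y\le y_a(D)<y^*$, a contradiction. ∎

Let $\Omega=w\{i,\dots,m\}^{\mathbb N}$ be the set of these continuations. It is compact in the product topology. Since $\phi(\tilde s)>\tilde y$, relations (5) and (7) give

$$\mu(\tilde s(t))>D\qquad(W\in\Omega,\ t\ge k_0).\tag{8}$$

### B. Solutions that neither converge nor wash out

Put $\kappa=1-s_b(D)/S\in(0,1)$. Let $Z$ be the set of runs $(W,\xi)$ on $\mathcal L$, with $W\in\Omega$, such that

$$s\ge\tilde s\ \text{ on }[0,\infty),\qquad x\ge\kappa\tilde x\ \text{ on }[k_0,\infty).\tag{9}$$

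Here $\xi$ and $\tilde\xi$ are driven by the same word.

The state at a given time depends continuously on $(W,s(0))\in\Omega\times[0,S]$. The conditions (9) are closed, and they exclude $s(0)=0$ and $s(0)=S$. Hence $Z$ is compact.

For a solution on $\mathcal L$, put $\rho=(s-\tilde s)/E$. By (2) and (3),

$$\dot\rho=\frac{\tilde y-y}{E}=\frac{\phi(\tilde s)-\phi(s)}{E}-\mu(\tilde s)\tilde e(0).\tag{10}$$

**Lemma 4.** *Every $W\in\Omega$ is the word of some run in $Z$.*

*Proof.* For an integer $K>k_0$, take the solution on $\mathcal L$ with $s(K)=\tilde s(K)$ and follow it backward. By (10), $\dot\rho<0$ at every zero of $\rho$. Hence $\tilde s<s<S$ before time $K$, and the solution exists back to time $0$.

Whenever $x\le\kappa\tilde x$, we have $x\le\kappa S$, so $s\ge s_b(D)$ and $\mu(s)\le D$. By (3) and (8),

$$\text{after time }k_0,\ \text{once }x/\tilde x\le\kappa,\ \text{this ratio decreases forever.}\tag{11}$$

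But $x(K)=\tilde x(K)+\tilde e(K)>\tilde x(K)$. Therefore (9) holds up to time $K$. A limit point of the values $s(0)$, as $K\to\infty$, gives a run in $Z$. ∎

The position of the set-point enters only through the next lemma.

**Lemma 5.** *Let $s^*<s^\diamond$ and $(W,\xi)\in Z$. Then:*

- *(i) $\xi$ does not converge to $\xi^*$;*
- *(ii) $y\ge\underline y_i$ at arbitrarily large times;*
- *(iii) if $W$ is eventually equal to $m$, then $y\le\overline y_m$ at arbitrarily large times.*

*Proof.* (i) Otherwise $\tilde s\le s<s^\diamond$ for large $t$, so $\phi(\tilde s)\le\phi(s)$. Then (8) and (10) give $\dot\rho\le-D\tilde e(0)$ for large $t$. This contradicts $\rho\ge0$.

(ii) By (4) and (5), $\mu<D$ on the compact set $\{s\in[0,S]:\phi(s)\le\underline y_i\}$. If $s$ eventually stayed in this set, (3) and (8) would give $x/\tilde x\to0$, contrary to (9).

(iii) Otherwise $y>\overline y_m\ge\tilde y$ for large $t$. By (10), the nonnegative function $\rho$ is eventually decreasing, hence bounded. Also $E\to0$, by (8) and

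$$\tilde x(0)E(t)\exp\int_0^t\mu(\tilde s)=\tilde x(t)\le S.$$

It follows that $\xi-\tilde\xi\to0$. Consequently $\tilde y\to\overline y_m$ from below, and $\tilde y\in I_m$ for large $t$. The run $(W,\tilde\xi)$ is then admissible, so $\tilde\xi\to\xi^*$. This forces $\xi\to\xi^*$, contrary to (i). ∎

### C. Global obstruction

So far, the word of a run in $Z$ need not describe the output of that run. It remains to make the two agree.

**Proposition 1.** *If $s^*<s^\diamond$, a sensor with a wide region admits no stabilizing controller.*

*Proof.* Suppose it does, and construct $Z$. By Lemma 5(i), no run in $Z$ is admissible.

Consider the compact sets $Z'\subset Z$ with the following properties, for some finite word $v$ and some indices $i\le j\le l\le m$:

- the words of the runs in $Z'$ form exactly the set $v\{j,\dots,l\}^{\mathbb N}$;
- if $j>i$, every run in $Z'$ eventually satisfies $y\ge\underline y_j$;
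- if $l<m$, every run in $Z'$ eventually satisfies $y\le\overline y_l$.

By Lemma 4, $Z$ is such a set. Choose one with $l-j$ minimal.

Suppose $j=l$, and take a run in $Z'$. Its word is eventually equal to $j$. The inequality $y\ge\underline y_j$ holds at arbitrarily large times, by the second property or by Lemma 5(ii). So does $y\le\overline y_j$, by the third property or by Lemma 5(iii). The run is thus admissible, which is impossible.

Hence $j<l$. Every run in $Z'$ eventually satisfies $y\ge\overline y_j$, or eventually satisfies $y\le\underline y_l$. Otherwise all the symbols $j,\dots,l$ would be recurrent, and the run would be admissible. Therefore $Z'$ is the union, over $K\in\mathbb N$, of its compact subsets

$$Z_K^+=\{y\ge\overline y_j\text{ on }[K,\infty)\},\qquad Z_K^-=\{y\le\underline y_l\text{ on }[K,\infty)\}.$$

Their sets of words are closed and cover $v\{j,\dots,l\}^{\mathbb N}$. By Baire's theorem, one of these sets contains a cylinder $v'\{j,\dots,l\}^{\mathbb N}$.

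If it comes from $Z_K^+$, keep the runs of $Z_K^+$ whose words lie in $v'\{j+1,\dots,l\}^{\mathbb N}$. They eventually satisfy $y\ge\overline y_j\ge\underline y_{j+1}$. If it comes from $Z_K^-$, keep the runs of $Z_K^-$ whose words lie in $v'\{j,\dots,l-1\}^{\mathbb N}$. They eventually satisfy $y\le\underline y_l\le\overline y_{l-1}$.

In both cases the new set has the three properties with a smaller $l-j$, a contradiction. ∎

## V. Control at and beyond maximal productivity

Under $u\equiv D^*$, the eigenvalue at $\xi^*$ along $\mathcal L$ is $-D^*-\phi'(s^*)$, and the other one is $-D^*$. They exchange order at $s^*=s^\diamond$, where the proof of Lemma 5(i) breaks down. We now show that Proposition 1 breaks down there too. In Subsections A and B we assume $s^*\ge s^\diamond$.

### A. Control design

Take a sensor with three regions such that

$$\overline y_1<y_a(\mu(S)),\qquad y_b(D^*)<\underline y_3\le\overline y_2<\phi(\bar s).\tag{12}$$

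Such sensors exist because $y_b(D^*)<\phi(\bar s)$. The middle region may be wide. Choose

- $D_1\in(0,\mu(S))$ with $y_a(D_1)>\overline y_1$;
- $\sigma_0\in(\bar s,S)$ with $\phi(\sigma_0)>\overline y_2$;
- $M>\mu(\bar s)$.

By (12), $\sigma_0<s_b(D^*)$, so $\gamma=s_a(\mu(\sigma_0))-s^*$ is positive. Put $a_k=s^*+\gamma/\sqrt{k+1}$.

The controller simulates a fictitious reactor on $\mathcal L$:

$$\dot\sigma=(u-\mu(\sigma))(S-\sigma),\qquad \sigma(0)=\sigma_0.$$

It works in consecutive phases. The symbol $r_k$ received at the starting time $k$ of a phase selects its type. Other readings are ignored.

- **Type 1.** Apply $D_1$ for a time $(k+1)^2$, then reset $\sigma$ to $\sigma_0$.
- **Type 2.** Apply $M$ until $\sigma=\sigma_0$. Then hold $u=\mu(\sigma_0)$, until the first integer time at which this hold has lasted at least $(k+1)^2$.
- **Type 3.** Apply $\mu(a_k)$ for one time unit.

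A phase of type 2 parks the fictitious reactor on a saddle whose output lies above $I_2$. We shall see that repeating this operation drives every real solution out of $I_2$, upward or downward.

### B. Global dynamics

**Proposition 2.** *If $s^*\ge s^\diamond$ and (12) holds, this controller is stabilizing.*

*Proof.* Fix an admissible run. The letter $c$ denotes positive constants, which may depend on the run. Since $D_1\le u\le M$, we have $E(t)\le \exp(-D_1t)$.

The interval $[a_k,\sigma_0]$ is invariant for $\sigma$ under $u=\mu(a_k)\le\mu(\sigma_0)$, and $a_k$ decreases with $k$. Hence, outside phases of type 1,

$$u\ge D^*,\qquad s^\diamond+\frac{\gamma}{\sqrt{t+1}}\le\sigma(t)\le\sigma_0.\tag{13}$$

In particular, the pulses $u=M$ have bounded duration.

Put $\rho=(s-\sigma)/E$. Outside phases of type 1, (2) and (3) give

$$\dot\rho=-\phi'(\zeta)\rho+\mu(s)e(0)$$

for some $\zeta$ between $s$ and $\sigma$. If $|\rho|=t$, then $|\zeta-\sigma|\le t\exp(-D_1t)$. Since the maximum of $\phi$ is nondegenerate, (13) then gives $-\phi'(\zeta)\ge c/\sqrt t$ for large $t$. So there is $t_1$ such that, for $t\ge t_1$ and outside phases of type 1,

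$$\rho=t\ \Rightarrow\ \dot\rho>1,\qquad \rho=-t\ \Rightarrow\ \dot\rho<-1.\tag{14}$$

The same holds for every solution with the same input and the same function $e(t)$.

*Step 1: there are finitely many phases of type 1.* Suppose not, and consider one that starts at a large time $k$. During this phase, $\dot s<0$ on $[\bar s,\sigma_0]$. Also $\dot x\ge cx$ whenever $s\ge\bar s$, because $D_1<\mu(S)$ and $\limsup s\le S$.

Now $x$ is bounded and $x(k)\ge x(0)\exp(-Mk)$. Hence $s$ is below $\bar s$ after a time $O(k)$, and it stays there for the rest of the phase. After the reset,

$$\rho\le(\bar s-\sigma_0)/E<-t.$$

By (14), $s<\sigma\le\sigma_0$ until the next phase of type 1. During that phase, $s$ cannot cross $\sigma_0$ either. Thus $s\le\sigma_0$ for all large $t$. Lemma 1 and the unimodality of $\phi$ give

$$\liminf y\ge\min(y_a(D_1),\phi(\sigma_0))>\overline y_1.$$

So the symbol 1 is received infinitely often without being recurrent, a contradiction.

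*Step 2: there are finitely many phases of type 2.* Suppose not. Increase $t_1$ beyond the last phase of type 1. Consider the solutions that start at time $t_1$ with the given value $e(t_1)$ and with $\rho(t_1)\in[-t_1,t_1]$. They are positive if $t_1$ is large.

By (14), the initial values that lead to $\rho>t$, and those that lead to $\rho<-t$, form disjoint, nonempty, relatively open subsets of this interval. Some solution $\hat\xi$ belongs to neither. It satisfies $|\hat s-\sigma|\le tE(t)\to0$.

The functions $s$ and $\hat s$ solve the same scalar equation (2), so they keep their order. If $s\le\hat s$, then $\limsup s\le\sigma_0$, while $\liminf s\ge s^*\ge s^\diamond$ by Lemma 1. Hence

$$\liminf y\ge\phi(\sigma_0)>\overline y_2.$$

If $s>\hat s$, put $h=\hat x/x-1=(s-\hat s)/x>0$. By (3),

$$\dot h=-\mu'(\zeta)\,\hat x\,h$$

for some $\zeta\in(\hat s,s)$. The coefficient of $h$ is bounded. During late holds it is at least $c$, because $\hat s$ is then close to $\sigma_0\in(\bar s,S)$ and $s$ is bounded. At the end of a phase of type 2 started at time $k$, we therefore have

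$$\log h\ge c(k+1)^2-O(k).$$

Thus $\liminf x=0$. Since $u\ge D^*>\mu(S)$ and $e\to0$, we have $\dot x\le-cx$ whenever $x$ is small and $t$ is large. Hence $x\to0$, and $y\to0<\underline y_2$.

In both cases the symbol 2 is not recurrent, a contradiction.

*Step 3: convergence.* All late phases are of type 3. So $u$ decreases to $D^*$, and the symbol 3 is recurrent. In particular, $\limsup y\ge\underline y_3>y_b(D^*)$. Lemma 1(i), with $D^-=D^*$ and $D^+$ arbitrarily close to $D^*$, gives $s\to s^*$. Since $e\to0$, we conclude that $\xi\to\xi^*$. ∎

### C. The least number of regions

**Lemma 6.** *For any set-point with $\Lambda>2$, we have $N\ge3$.*

*Proof.* See Appendix. ∎

Our main result follows.

**Proposition 3.** *Consider System (1) with undated readings, a set-point with $\mu(S)<D^*<\mu(\bar s)$, and $\Lambda$ given by (6).*

- *(i) If $s^*<s^\diamond$, then $\lceil\Lambda\rceil\le N\le\lfloor\Lambda\rfloor+1$. In particular, if $\Lambda$ is not an integer, then $N=\lceil\Lambda\rceil$, and a static law attains this minimum.*
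- *(ii) If $s^*\ge s^\diamond$, then $N\le3$, with equality when $\Lambda>2$.*

*Proof.* Part (i) combines Proposition 1 with Lemma 2(i)–(ii). Part (ii) combines Proposition 2 with Lemma 6. ∎

## VI. Implementation aspects

### A. Numerical example

If $p(s)=(s+\alpha)(s+\beta)$ with $0<\alpha<\beta$, then

$$G(s)=\frac1{\beta-\alpha}\log\frac{s+\beta}{s+\alpha}.$$

Table I evaluates (6) for the kinetics of [4], where $k_S=0.59$ and $k_I=16.4$ g/L. The feed used in [4] is $S=30$ g/L.

**Table I.** Least number of regions near maximal productivity.

| $S$ (g/L) | $s^\diamond$ (g/L) | $\Lambda$ at $s^\diamond$ | $N$ just below $s^\diamond$ | $N$ at $s^\diamond$ |
|---|---|---|---|---|
| 30 | 2.30 | 3.53 | 4 | 3 |
| 60 | 2.63 | 6.77 | 7 | 3 |
| 100 | 2.80 | 11.06 | 12 | 3 |
| 300 | 3.00 | 32.49 | 33 | 3 |

The jump is unbounded. As $S\to\infty$, we have $G(S)\sim1/S$ and $s^\diamond\to\bar s$, so $\Lambda\sim G(\bar s)S$ at the optimum.

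### B. When the delays are bounded

Suppose now that convergence is required only for runs with $\sup_k(k-\theta_k)<\infty$, the bound being unknown. Unbounded memory then helps at every set-point, but finite memory still cannot cope with a wide region. A comparable need for infinitely many states is known for self-stabilizing communication protocols [10].

A *finite automaton* is a controller of the form $q_{k+1}=\delta(q_k,r_k)$, with $u=d(q_k,r_k)$ on $[k,k+1)$ and $q_k$ in a finite set $Q$.

**Proposition 4.**

- *(i) For any set-point, a two-region sensor with $y_b(D^*)<\underline y_2\le\overline y_1<y^*$ admits a controller for which all runs with bounded delay converge to $\xi^*$.*
- *(ii) If the sensor has a wide region, every finite automaton has a run with bounded delay that does not converge to $\xi^*$. In particular, finite automata need at least $\Lambda$ regions whenever $s^*\le s^\diamond$.*

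*Proof.* See Appendix. ∎

Part (ii) includes the optimum. When $\Lambda>3$ there, no finite automaton can replace the controller of Section V.

## VII. Conclusion

With undated readings, the value of memory is decided by the slope of the productivity curve at the set-point. When the slope is positive, a wide region defeats every deterministic causal controller. When it is zero or negative, three regions suffice for any feed concentration.

These are worst-case statements, over all initial states and all admissible readings. The failing runs may be exceptional, and their construction uses reordered readings. The three-region controller relies on an exact model, and we claim no robustness for it. We leave open the case of order-preserving delays, and the gap of one region in Proposition 3(i) when $\Lambda$ is an integer.

## References

[1] Z. Artstein, "Examples of stabilization with hybrid feedback," in *Hybrid Systems III*, LNCS 1066, Springer, 1996.

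[2] Y. Sharon and D. Liberzon, "Input-to-state stabilization with quantized output feedback," in *Hybrid Systems: Computation and Control*, Springer, 2008.

[3] F. Fagnani and S. Zampieri, "Quantized stabilization of linear systems: complexity versus performance," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[4] F. Mairet and J.-L. Gouzé, "Hybrid control of a bioreactor with quantized measurements," *IEEE Trans. Autom. Control*, vol. 61, 2016. Extended version: arXiv:1508.02633.

[5] F. Mazenc and M. Malisoff, "Stabilization of a chemostat model with Haldane growth functions and a delay in the measurements," *Automatica*, vol. 46, 2010.

[6] F. Mazenc, J. Harmand and M. Malisoff, "Stabilization in a chemostat with sampled and delayed measurements and uncertain growth functions," *Automatica*, vol. 78, 2017.

[7] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice Hall, 1989.

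[8] L. Blum and M. Blum, "Toward a mathematical theory of inductive inference," *Information and Control*, vol. 28, 1975.

[9] T. Ważewski, "Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires," *Ann. Soc. Polon. Math.*, vol. 20, 1947.

[10] M. G. Gouda and N. J. Multari, "Stabilizing communication protocols," *IEEE Trans. Comput.*, vol. 40, 1991.

## Appendix

### Proof of Lemma 1

We have $e\to0$ and $\limsup s\le S$. By (2), on any compact subset of $[0,s_a(D^-))$, $\dot s$ is eventually bounded below by a positive constant. This proves the first claim.

Let $s_1=\min(s_b(D^+),S)$. On any compact subset of $(s_a(D^+),s_1)$, $\dot s$ is eventually bounded above by a negative constant. The second claim follows unless $\liminf s\ge s_1$.

In that case $\limsup y\le\phi(s_1)=\max(0,y_b(D^+))$, which excludes (i). Also $\liminf\mu(s)\ge\mu(S)$. Since $\log x(t)=\log x(0)+\int_0^t(\mu(s)-u)$ is bounded above, this excludes (ii). ∎

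### Proof of Lemma 2

For $b>\bar s$, put $\Delta=b+S+k_I$ and $T(b)=(Sb-\bar s^2)/\Delta\in(0,S)$. Direct computation gives

$$S-T(b)=\frac{p(S)}{\Delta},\qquad T'(b)=\frac{p(S)}{\Delta^2},\qquad p(T(b))=\frac{p(S)p(b)}{\Delta^2}.$$

It follows that $\phi(T(b))=\mu(b)(S-\bar s^2/b)$ and $T'/p(T)=1/p$. Since $s_a(D)s_b(D)=\bar s^2$ and $T(\infty)=S$, we obtain

$$\phi(T(s_b(D)))=y_a(D),\qquad G(T(b))=G(b)+G(S).\tag{15}$$

If $\Lambda>2$, then $G(T(S))=2G(S)<G(s_b(D^*))$. So $T(S)>s_b(D^*)$, and applying $\phi$ proves (iii).

Now let $s^*\le s^\diamond$. As $D$ increases to $D^*$, the point $T(s_b(D))$ strictly decreases while its image under $\phi$ strictly increases. It therefore lies in $[s^\diamond,S]$.

For $0\le y\le y^*$, let $s_d(y)$ be the root of $\phi(s)=y$ in $[s^\diamond,S]$, and put

$$\lambda(y)=G(s_d(y))/G(S)-1.$$

By (15),

$$\lambda(y_a(D))=\lambda(y_b(D))+1\qquad(\mu(S)\le D\le D^*).$$

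Thus $\lambda$ is an increasing homeomorphism from $[0,y^*]$ onto $[0,\Lambda]$, and $\lambda(y_b(D))$ increases from $0$ to $\Lambda-1$.

(i) The intervals $\lambda(I_i\cap[0,y^*])$ cover $[0,\Lambda]$. If $n<\Lambda$, one of them has length greater than 1. It contains two interior points at distance 1, which gives (4).

(ii) We use the law of [4] and a sandwich argument in the spirit of [7]. For $1\le i<n$, define the thresholds and rates by

$$\overline y_i=\underline y_{i+1}=\lambda^{-1}\Big(\frac{i\Lambda}{n}\Big),\qquad \lambda(y_b(D_{i+1}))=\frac{i(\Lambda-1)}{n-1},$$

and take $D_1$ slightly below $\mu(S)$. Then $D_1<\dots<D_n=D^*$. Since $(\Lambda-1)/(n-1)<\Lambda/n<1$, we have $y_b(D_i)<\underline y_i$ for all $i$, and $y_a(D_i)>\overline y_i$ for $i<n$.

In an admissible run, let $i$ and $j$ be the smallest and largest symbols received infinitely often. Lemma 1 applies with $D^-=D_i$ and $D^+=D_j$, through condition (i) if $j>1$ and condition (ii) if $j=1$. All limit points of $s$ therefore lie in $[s_a(D_i),s^*]$, so $\liminf y\ge y_a(D_i)$. As $i$ is recurrent, this forces $i=n$. Hence $\xi\to\xi^*$. ∎

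### Proof of Lemma 6

Suppose a sensor with $n\le2$ admits a stabilizing controller.

*Case $\underline y_n\ge y_b(D^*)$.* Then $n=2$ and $\overline y_1\ge y_b(D^*)$. By Lemma 2(iii), $I_1$ is wide, with $D$ slightly above $\mu(S)$. Take $w$ from Lemma 3, and use the word $w111\dots$.

Given $\varepsilon\in(0,\kappa)$, a solution on $\mathcal L$ with $x(0)$ small enough has $x\le\varepsilon\tilde x$ at time $k_0$. By (11), which holds for any set-point, this inequality persists. For small $\varepsilon$, the output then stays in $I_1$ and the solution stays away from $\xi^*$. The run is admissible, a contradiction.

*Case $\underline y_n<y_b(D^*)$.* Choose $D\in(\mu(S),D^*)$ with $\underline y_n<y_b(D)$. Let $\tilde\xi$ now be a solution on $\mathcal L$ with fresh readings, where $n$ is sent whenever possible. It converges to $\xi^*$, so its word is eventually equal to $n$.

Under the same word, consider the solutions on $\mathcal L$ with $0<x(0)<\tilde x(0)$. The function $g=\log(\tilde x/x)>0$ satisfies

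$$\dot g=\mu(\tilde s)-\mu\big(S-\tilde x\exp(-g)\big).$$

Since $\mu'(s^*)>0$ and $D^*>\mu(S)$, there are $t_1$ and $0<\varepsilon<K$ such that, after $t_1$, $\dot g<0$ for $0<g\le\varepsilon$ and $\dot g>0$ for $g\ge K$.

The initial values that give $g<\varepsilon$ at some time after $t_1$, and those that give $g>K$, form disjoint nonempty open sets. So some solution has $\varepsilon\le g\le K$ for all $t\ge t_1$. It does not converge to $\xi^*$.

Yet $n$ is recurrent for this solution. Otherwise the second implication in (5) would give $\mu(s)<D$ eventually, and then $g\to\infty$. The run is thus admissible, a contradiction. ∎

### Proof of Proposition 4

(i) Fix $D_1\in(0,\mu(S))$. The controller applies $D^*$ until it receives a 1. It then makes an attempt, during which readings are ignored, and resumes the previous rule. The $j$-th attempt applies $D_1$ for a time $j^2$, then $D^*$ for a time $j$.

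If there are finitely many attempts, only the symbol 2 is eventually received, and Lemma 1(i) gives convergence.

Suppose there are infinitely many. If 2 is received infinitely often, condition (i) of Lemma 1 holds with $D^+=D^*$. Otherwise the attempts are eventually consecutive, the mean of $u$ tends to $D_1$, and condition (ii) holds. In both cases, $\limsup s\le s^*$.

For each $\varepsilon>0$, at late times and under $u=D^*$, $\dot s$ is bounded below by a positive constant on $[0,s^*-\varepsilon]$. Hence there is $T_0$ such that, at late times, $y>\overline y_1$ whenever $D^*$ has been applied during the preceding $T_0$ time units. Once $j$ is large and $j-T_0$ exceeds the delay bound, no 1 can be received after the $j$-th attempt. This is a contradiction.

(ii) Let $I_i$ be wide, with $D$ as in (4), and suppose that all runs with bounded delay converge. We work on $\mathcal L$.

Some finite word leads the automaton into a set $Q'$ that is closed and strongly connected under the symbols $1,\dots,i$. Such a prefix does not affect the boundedness of the delays. Every small enough value of $x$ can be attained at its end.

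*Case A: every cycle of $Q'$ labelled only by $i$ has mean dilution at most $D$.* Send $i$ when $y(k)\ge\underline y_i$, and a fresh reading otherwise. Over a time $L$ during which only $i$ is sent, $\int u\le DL+O(1)$.

While $y\ge\overline y_i$, the biomass is bounded away from zero. By (5) and compactness, we also have $\mu(s)\ge D+\varepsilon$ there, for some $\varepsilon>0$. Since $x\le S$, the excursions above $I_i$ have bounded duration.

The run thus has bounded delay, and it converges. Then only $i$ is eventually sent, and the mean of $u$ tends to $D^*$ because $\log x$ is bounded. This contradicts $D^*>D$.

*Case B: some such cycle $C$, based at $q\in Q'$, has mean dilution above $D$.* Call *loop* a word over $\{1,\dots,i\}$ that leads from $q$ to $q$. A loop $v$ acts on $x$ by an increasing continuous map $P_v$. If its mean dilution exceeds $\mu(S)$, then $P_v(x)<x$ for small $x>0$.

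Fix $x_0\in(0,S-s^*)$ so small that every $x\in(0,x_0]$ is attainable at $q$, satisfies $P_C(x)<x$, and has output below $\min(\overline y_1,y_b(D))$.

Suppose first that some loop $v$ satisfies $P_{vC^a}(x_0)>x_0$ for all $a\ge0$. For large $a$, the mean dilution of $vC^a$ exceeds $D$, so $P_{vC^a}$ has a fixed point in $(0,x_0)$. On the resulting periodic solution, the mean of $\mu(s)$ equals that of $u$, and so exceeds $D$. By (5), the output reaches $y_b(D)>\underline y_i$. It therefore meets $I_1,\dots,I_i$ in every period. This run has bounded delay and does not converge to $\xi^*$.

Otherwise every loop, followed by enough copies of $C$, maps $(0,x_0]$ into $(0,x_0)$. Let $M$ bound the dilution rates, and put $x_1=x_0\exp(-M|Q|)$. From any $x\in[x_1,x_0]$, build a loop as follows.

1. Send fresh readings from $\{1,\dots,i\}$ until $y(k)>y_b(D)$. Such readings exist because $y_b(D)<\overline y_i$. This stage ends because runs with fresh readings converge. At its end, $x>x_0$.
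2. Return to $q$ in fewer than $|Q|$ steps.
3. Repeat $C$, whose length is at most $|Q|$, as long as $x\ge x_0$.

During this loop the output exceeds $y_b(D)$, and the final biomass lies in $(x_1,x_0)$. Both properties persist, with the same word, for nearby initial values. By compactness, finitely many loops serve all of $[x_1,x_0]$.

Concatenating them gives a run that meets $I_1,\dots,I_i$ in every loop, and so has bounded delay. It returns to $x<x_0$ infinitely often, a contradiction.

The last assertion of (ii) follows from Lemma 2(i). ∎
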